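\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\HH}{{\cal H}}
\newcommand{\GG}{{\cal G}}
\newcommand{\Hsub}{\HH_{\rm sub}}
\newcommand{\E}{{\bf E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\CC}{{\bf C}}
\newcommand{\hgt}{{\rm ht}}
\newcommand{\opt}{{\sf opt}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}{Definition}

\begin{document}

\title{Distributed Learning with Communication Only at Prediction Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study distributed PAC-learning when the players train in isolation
and communicate only after being shown a test point.  This is known to
work for classes learnable in the reliable-useful model.  We show that
it works for every class over $\{0,1\}^n$, however the data is divided,
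and that a vote is enough: each player outputs a number, and the
prediction is the sign of the sum.  For VC-dimension $d$, a constant
number of players and constant error, each player needs
$d\cdot 2^{O(\sqrt n)}$ examples, whereas reliable-useful learning can
need $\Omega(2^n)$.  We prove that this exponent is optimal, as is its
dependence on the error rate, and that it marks a threshold for
arbitrary interactive protocols.  For two players learning a subspace
of $\F_2^n$ or its complement, a single prediction costs
$\Omega(n/\log m)$ bits with $m\le 2^{c\sqrt n}$ examples, and only
$\Theta(\log\log n)$ bits with $2^{C\sqrt n}$ examples.  We also give
matching lower bounds on voting for decision lists and linear
separators at small error rates, and determine how the exponent grows
with agnostic noise.
\end{abstract}

\section{Introduction}

Imagine that one party has seen only positive examples, a second has
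seen only negative ones, and the two have never spoken.  Both are now
shown a new point, and each may say how confident it is that the point
is one of its own.  Can they arrange for the more confident party to be
right?  We study this question, together with its extensions to many
parties and to longer conversations about the test point.  It comes up
in situations such as the following.
\begin{enumerate}
\item Several clinics treat very different populations.  They will
release neither records nor models, but each will give an opinion on a
new case.
\item Predictors are trained separately on unrelated data sources, and
we would like to combine them by adding their outputs, with no joint
training or calibration.
\end{enumerate}

The question is suggested by a footnote of \citet[Section 5]{BBFM12}.
They observe that if a class is learnable in the reliable-useful model
of \citet{RS88}, in which a hypothesis may abstain but may never err,
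then a center can forward each test point to the players and trust
whoever answers.  Reliability is a very strong requirement, and it is
natural to ask what can be done without it.  A player might report an
estimate of its own density at the test point, but an arbitrary
distribution on $\{0,1\}^n$ takes $\Omega(2^n)$ examples to estimate.
We assume nothing about the distributions.  The only thing the players
know is that some simple function labels all of their data.

\subsection{Our Contributions}

Our main positive result (Theorem~\ref{thm:vote}) is that this knowledge
is enough.  For every class of VC-dimension $d$ over $\{0,1\}^n$, $k$
players can separately train real-valued functions such that the sign
of their sum has error $\epsilon$, using
\[
d\cdot {\rm poly}(k/\epsilon)\cdot 2^{O(\sqrt{n\log(k/\epsilon)})}
\]
examples each.  The players need no shared randomness, and each sends
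$O(\log n)$ bits per prediction.

We then show that the exponent $\sqrt{n\log(1/\epsilon)}$ is the right
one, already for two players.  For $\epsilon\le 1/n$ it is needed by
any voting protocol for decision lists or linear separators
(Theorem~\ref{thm:dl}).  For subspaces of $\F_2^n$ and their complements
it is needed at constant error as well, and the lower bound extends to
all interactive randomized protocols: $m$ examples and $b$ bits suffice
only if
\[
\bigl(b+\log(m/\epsilon)\bigr)\cdot\log(m/\epsilon)
=\Omega\bigl(n\log(1/\epsilon)\bigr)
\]
(Theorem~\ref{thm:sub}).  Together, these results exhibit a threshold
(Theorem~\ref{thm:threshold}).  With polynomially many examples,
classifying one point in this class costs as much communication as
learning a whole hypothesis, up to a factor of $O(\log n)$.  Near
$m=2^{\Theta(\sqrt n)}$, a polynomial increase in $m$ brings the cost
down from $\Omega(\sqrt n)$ bits to $\Theta(\log\log n)$.

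Finally, we show that a small rate $\nu$ of agnostic noise adds a term
$n\log(1/\epsilon)/\log(1/\nu)$ to the exponent, and that this too is
tight (Theorem~\ref{thm:agnostic}).  Our results concern samples and
communication; we do not claim that the general protocol is
computationally efficient.  Appendix~\ref{app:table} lists the bounds.

\subsection{Related Work}

The communication needed to learn from arbitrarily divided data was
studied by \citet{BBFM12} and \citet{DPSV12}, who show by boosting that
exchanging $O(d\log(1/\epsilon))$ examples and a few additional bits is
sufficient.  \citet{KLMY19} and \citet{BKMS21} give lower bounds and
improved protocols.  In these works the players must produce a whole
hypothesis.  Lower bounds for that task do not apply to the prediction
of one label, whereas our lower bounds on communication apply to both.

\citet{PKP06} study a center that broadcasts the test point and
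collects short replies.  Each of their agents holds a single example
from a common distribution, and the goal is asymptotic consistency.
\citet{MGBJ21} combine pre-trained models at test time and analyze
their mechanism in the large-sample limit, and \citet{HKS26} study
independently trained agents that each receive a private test
observation.  \citet{MMR08} combine hypotheses by weighting them with
the source densities, which are assumed to be available.  Classifiers
built from separately trained per-class scores are called marginal
classifiers by \citet{ZAB18}.  We know of no earlier sample bound for
voting below $2^{\Omega(n)}$ that holds for all distributions and all
classes of small VC-dimension, and of no earlier tradeoff of the above
kind between samples and prediction-time communication.

We borrow several tools.  Describing a distribution by sets of small
volume is standard in one-class learning \citep{SN06}.  The cleaning
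step of our protocol is a greedy procedure similar to the one used for
selective classification by \citet{GKKM20}.  To choose our sets we use
the stable lotteries of \citet{CJMW19}, from social choice.  The lower
bound for subspaces ends with a discrepancy argument \citep{KN97},
whose Fourier calculation is in the spirit of lower bounds for matrix
rank over finite fields \citep{SW12}.

\section{Model and Objectives}

There are $k$ players.  Player $i$ draws $m\ge1$ independent examples
from an unknown distribution $D_i$ over $X\times\{-1,+1\}$, and we let
$D=\frac1k\sum_i D_i$.  Unless stated otherwise, $X=\{0,1\}^n$.  A test
example $(x,y)$ is drawn from $D$.  All players are shown $x$, but they
are not told which $D_i$ it came from.

\begin{defn}
In a {\em prediction protocol} of cost $b$, the players broadcast at
most $b$ bits in total, in any number of rounds.  The prediction is a
function of $x$, the transcript and the public coins.  In a {\em voting
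protocol}, each player $i$ computes a real number $z_i(x)$ without
communicating.  The prediction is $+1$ if $\sum_i z_i(x)\ge0$ and $-1$
otherwise.  Both kinds of protocol may use public and private coins.
\end{defn}

The {\em error} of a protocol is the probability that its prediction is
not $y$, taken over the samples, the coins and the test example.  A
protocol {\em learns $\HH$ to error $\epsilon$} if its error is at most
$\epsilon$ whenever some $f\in\HH$ has error zero on $D$.  It {\em
tolerates noise $\nu$} if the same bound holds whenever some $f\in\HH$
has error at most $\nu$ on $D$.  We write $d\ge1$ for the VC-dimension
of $\HH$, and logarithms are base 2.

A prediction protocol is free to ignore $x$ in its early rounds, so our
lower bounds on $b$ count training and one prediction together.  We
state all lower bounds for $k=2$.  They hold for every even $k$ with
$km/2$ in place of $m$, because one player can simulate $k/2$ players
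that share a distribution.

\section{Baseline approaches}

Two simple voting protocols serve as points of comparison.

\smallskip\noindent
{\em Memorization:} A player votes for the label of $x$ if it has seen
$x$, and votes 0 otherwise.  The error is at most $2^n/(m+1)$, so
$2^n/\epsilon$ examples suffice for every class.

\smallskip\noindent
{\em Reliable-useful learning:} A player votes for a label if all
hypotheses consistent with its sample agree on it, and votes 0
otherwise.  This is the protocol of \citet{BBFM12}, and it learns parity
functions from $O(n/\epsilon)$ examples.  In general it is no better
than memorization.  For the class of point functions, which has
VC-dimension one, a player holding only negative examples is unsure of
every unseen point as long as two of them remain.

\section{Voting for Arbitrary Classes}
\label{sec:vote}

We now give a protocol that improves on both baselines.  Throughout
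this section, $K=\lceil 13k/\epsilon\rceil$.

\begin{theorem}
\label{thm:vote}
Every class of VC-dimension $d$ over $\{0,1\}^n$ can be learned to error
$\epsilon$ by a voting protocol with
\[
m=O\left(dK^3\,4^{\sqrt{n\log K}}\sqrt{n\log K}\right).
\]
The protocol uses no public coins, and each vote can be sent in
$O(\log n)$ bits.
\end{theorem}

The idea is easiest to see with one positive and one negative player.
Each covers as much of its data as it can by small, simple sets, and is
confident at $x$ when $x$ lies in a very small one.  Suppose the
negative player uses a set $W$.  It can clean $W$ so that the positive
region of any plausible target occupies about a $2^{-r}$ fraction of it
at most.  The positive points of $W$ then lie in a set that is much
smaller than $W$ and hardly more complicated, so the positive player
could outbid on them.  That player knows neither $W$ nor the target,
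but we will see that it can compete with any unknown choice by making
$K$ choices of its own.  This makes its sets $K$ times more complicated,
and the negative player must be ready to outbid those in turn.  The
escalation ends after $n/r$ steps, when the volume runs out.  The final
complexity is about $2^rK^{n/r}$, which is smallest at
$r=\sqrt{n\log K}$.

To compete with an unknown choice we use the following form of the
stable lottery theorem.  We include its short proof.

\begin{lemma}[\citealp{CJMW19}]
\label{lem:lottery}
Let $\hat\mu$ be a finitely supported measure on $X$ of total mass at
most 1, and let $\Phi$ be a nonempty family of functions from $X$ to
$\{0,\ldots,J\}$.  There is a distribution over $K$-tuples
$(\phi_1,\ldots,\phi_K)$ from $\Phi$ such that for every $\phi\in\Phi$,
\[
\E\;\hat\mu\{x:\phi(x)>\max_l\phi_l(x)\}\le 1/K .
\]
\end{lemma}
\begin{proof}
There are finitely many restrictions of $\Phi$ to the support of
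$\hat\mu$.  By the minimax theorem, it is enough to respond to a known
distribution over $\phi$.  Draw $\phi_1,\ldots,\phi_K$ independently from
that distribution.  By symmetry, $\phi(x)$ is the strict maximum of the
$K+1$ values with probability at most $1/(K+1)$.
\end{proof}

We analyze the protocol in a form that also allows noise and other
instance spaces.  For infinite $X$ we make the usual measurability
assumptions.

\begin{lemma}
\label{lem:vote}
Let $n,r\ge1$ be integers.  Suppose the players know a probability
measure $U$ on $X$ such that the marginal of each $D_i$ on $X$ is at
most $2^nU$.  Put $J=\lfloor n/r\rfloor$ and $M=2^rK^{J+3}$.  There is a
voting protocol without public coins that learns $\HH$ to error
$\epsilon$ with $m=O(dM\log M)$ and tolerates noise
$\nu=2^{-r}/(nK^3)$.  Its votes come from a fixed set of at most
$(J+2)^2$ numbers.
\end{lemma}

\begin{proof}
Let $\GG$ consist of $\emptyset$, $X$, and the sets $h^{-1}(y)$ for
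$h\in\HH$ and $y=\pm1$.  It is closed under complement.  A set has {\em
complexity} at most $s$ if it is given by a formula in $\cup$ and $\cap$
with at most $s$ leaves, each in $\GG$.  Define
\[
s_0=1,\qquad s_{j+1}=K(s_j+2^r)+1,\qquad
\theta=\frac{2^{-r}}{(J+1)K^2}.
\]
Since $s_{j+1}+3\cdot2^r\le K(s_j+3\cdot 2^r)$, we have
$s_j\le4\cdot2^rK^j$.  Since $J+1\le2n$ and $K\ge13k$, we have
$k\nu\le\theta/2$.

A {\em candidate} is a sequence of sets $C=(C_1,\ldots,C_J)$ in which
$C_j$ has complexity at most $s_j$ and $U(C_j)\le2^{-jr}/K$.  Its {\em
height} $\hgt_C(x)$ is the largest $j$ with $x\in C_j$, or 0 if there is
none.  A {\em committee} is a tuple $\CC=(C^1,\ldots,C^K)$ of
candidates, and $\hgt_\CC=\max_l\hgt_{C^l}$.

A {\em source} is a pair $(i,y)$ of a player and a label.  It has a
measure $\mu_{i,y}(R)=D_i(R\times\{y\})$, whose empirical version on
player $i$'s sample we denote by $\hat\mu_{i,y}$.  A set $G\in\GG$ is
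{\em light} for the source if $\hat\mu_{i,y}(G)\le\theta$.  Player $i$
performs the following steps for each label $y$, with independent
coins.
\begin{description}
\item[1. Covering] Draw a committee $\CC$ by applying
Lemma~\ref{lem:lottery} to $\hat\mu_{i,y}$ and the height functions of
all candidates.  Set $W_0=X$ and $W_j=\bigcup_l C^l_j$ for $1\le j\le J$.
\item[2. Cleaning] For each $0\le j\le J$, as long as some light $G$ has
$U(W_j\cap G)>2^{-(j+1)r}/K$, replace $W_j$ by $W_j\setminus G$.
\item[3. Scoring] Let $\sigma_{i,y}(x)$ be the largest $j$ with
$x\in W_j$, or $-1$ if there is none.
\end{description}
The player's vote is
$z_i(x)=(k+1)^{\sigma_{i,+1}(x)}-(k+1)^{\sigma_{i,-1}(x)}$.

After Step 1 we have $U(W_j)\le2^{-jr}$, so Step 2 removes at most
$K2^r$ sets from $W_j$.  Hence, for the final $W_j$ and every light $G$,
\begin{equation}
\label{eq:clean}
W_j\cap G\ \mbox{ has complexity at most } s_{j+1}
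\quad\mbox{and}\quad U(W_j\cap G)\le 2^{-(j+1)r}/K .
\end{equation}

\smallskip\noindent{\em Sample size.}
We claim that with probability at least $1-1/K$, the measures $\mu$ and
$\hat\mu$ of every source satisfy the following.
\begin{enumerate}
\item[(a)] Every light $G\in\GG$ has $\mu(G)\le2\theta$, and every
$G\in\GG$ with $\mu(G)\le\theta/2$ is light.
\item[(b)] For every candidate $C$ and committee $\CC$, the values of
$\mu$ and $\hat\mu$ on $\{x:\hgt_C(x)>\hgt_\CC(x)\}$ differ by at most
$1/K$.
\end{enumerate}
Take $\delta=1/(4kK)$.  By the standard VC bounds \citep{LLS01}, (a)
holds for one source with probability $1-\delta$ given
$O((d\log(1/\theta)+\log(1/\delta))/\theta)$ examples, and we have
$1/\theta\le M$.  Likewise (b) holds given $O(K^2(d'+\log(1/\delta)))$
examples, where $d'$ is the VC-dimension of the sets in (b).  Each of
those sets is determined by $(K+1)J$ formulas.  After padding those at
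level $j$ to exactly $s_j$ leaves, they have at most
$T=16\cdot2^rK^{J+1}$ leaves in total.  The formulas have at most $8^T$
possible shapes, and by Sauer's lemma each leaf has at most $4(ep/d)^d$
traces on $p\ge d$ points.  So there are at most $(32(ep/d)^d)^T$ traces
in all, which gives $d'=O(dT\log T)$.  As $K^2T=16M$, the claim follows
with $m=O(dM\log M)$.

\smallskip\noindent{\em Error.}
Fix samples satisfying (a) and (b), and let $f\in\HH$ have error at most
$\nu$ on $D$.  Its error on each $D_i$ is at most $k\nu\le\theta/2$.  Fix
a source $(i,y)$, with measure $\mu$, committee $\CC$ and score
$\sigma$, and put $G=f^{-1}(y)$.

Consider one of the $k$ opposing sources $(i',-y)$, with final sets
$W'_j$ and score $\sigma'$.  Since $\mu_{i',-y}(G)\le\theta/2$, the set
$G$ is light for it.  By \eqref{eq:clean},
\[
C'=(W'_0\cap G,\;W'_1\cap G,\;\ldots,\;W'_{J-1}\cap G)
\]
is a candidate, and
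\begin{equation}
\label{eq:outbid}
\hgt_{C'}(x)=\sigma'(x)+1\qquad\mbox{for all } x\in G\setminus W'_J .
\end{equation}
With the samples fixed, $C'$ is independent of $\CC$.  We now discard
four kinds of points.
\begin{enumerate}
\item Points outside $G$.  Their $\mu$-mass is at most $\theta/2\le1/K$.
\item Points in any set that $(i,y)$ removed in Step 2.  By (a), their
mass is at most $(J+1)K2^r\cdot2\theta=2/K$.
\item Points in $W'_J\cap G$ for some opposing source.  By
\eqref{eq:clean} and $(J+1)r>n$, each such set has $U$-measure at most
$2^{-n}/K$.  Their total $\mu$-mass is therefore at most $k/K$.
\item Points with $\hgt_{C'}(x)>\hgt_\CC(x)$ for some opposing source.
By Lemma~\ref{lem:lottery} and (b), their expected mass is at most
$2k/K$.
\end{enumerate}
At every remaining point, \eqref{eq:outbid} gives
$\sigma(x)=\hgt_\CC(x)\ge\sigma'(x)+1$ for all opposing sources.  Thus
\[
y\sum_{i'}z_{i'}(x)\ \ge\ (k+1)^{\sigma(x)}-k(k+1)^{\sigma(x)-1}\ >\ 0,
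\]
and the prediction is $y$.  The expected mass discarded is at most
$6k/K$.  Summing over the two labels and adding the probability that
(a) or (b) fails, the error on each $D_i$ is at most
$13k/K\le\epsilon$.
\end{proof}

Theorem~\ref{thm:vote} follows by taking $U$ uniform on $\{0,1\}^n$ and
$r=\lceil\sqrt{n\log K}\,\rceil$, for which
$M\le2K^3\,4^{\sqrt{n\log K}}$.

\medskip\noindent
{\em Example (non-concentrated distributions):} \citet{BBFM12} consider
linear separators in $R^d$ when the density of $D$ is at most $c$ times
that of the uniform distribution on the sphere.  Lemma~\ref{lem:vote}
applies with $n=\lceil\log(2ck)\rceil$.  For constant $c$ it gives a
voting protocol with ${\rm poly}(d,k,1/\epsilon)$ examples.  For constant
$k$ and $\epsilon$, the sample size remains polynomial in $d$ even when
$c=d^{\log d}$.

\section{Decision Lists and Linear Separators}
\label{sec:dl}

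The escalation in Section~\ref{sec:vote} cannot be avoided, even for
familiar classes.  The next theorem applies in particular to decision
lists and to linear separators over $\{0,1\}^n$.

\begin{theorem}
\label{thm:dl}
Suppose $\HH$ contains all conjunctions and all disjunctions of
literals.  For large $n$ and $2^{-n/2}\le\epsilon\le1/n$, every
two-player voting protocol that learns $\HH$ to error $\epsilon$ has
$m\ge2^{\Omega(\sqrt{n\log(1/\epsilon)})}$.
\end{theorem}

We first describe a construction that we will use again in
Section~\ref{sec:sub}.  It places part of one player's distribution
inside the other's, in such a way that neither can tell which of them
is on the inside.

\smallskip\noindent{\em Nested trees:}
Consider the $\Delta$-ary tree of depth $L$, whose nodes are the words
of length at most $L$ over $\{1,\ldots,\Delta\}$.  Its {\em spine}
consists of the nodes $\emptyset,1,11,\ldots,1^L$.  A {\em decoration}
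$A$ assigns to each node $v$ a constraint $A_v$ on points, named by an
element of some finite alphabet.  It defines a distribution $Q_A$:
choose a uniform leaf, and then a uniform point satisfying the $L+1$
constraints on the path to that leaf.

Choose a decoration $B$ with independent uniform entries.  Define $A$ by
$A_{1v}=B_v$ for $|v|<L$, and give all its other nodes, including the
root, fresh uniform entries.  The {\em inner} player draws points from
$Q_A$ and the {\em outer} player draws points from $Q_B$.  The target
will test the root constraint $A_\emptyset$.

Let $\cal E$ be the event that the test point comes from the inner
player and its leaf begins with 1.  This event has probability
$1/(2\Delta)$ and is independent of the decorations and the samples.  So
a protocol of error $\epsilon$ errs with probability at most
$2\Delta\epsilon$ given $\cal E$.  Given $\cal E$, we may assume that the
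test leaf is $1^L$.  Indeed, applying a tree automorphism to $B$ and the
corresponding one to the first subtree of $A$ changes neither $Q_A$,
nor $Q_B$, nor the law of $(A,B)$.

\begin{proof}[Proof of Theorem~\ref{thm:dl}]
Let $L$ be odd and $(L+1)r\le n$.  Split $x$ into blocks
$x^{(0)},\ldots,x^{(L)}$ of $r$ bits, indexed modulo $L+1$, and set any
other bits to zero.  The alphabet is $\{0,1\}^r$.  When a decoration is
read in {\em phase} $s$, an entry at depth $j$ specifies the value of
block $s+j$.

Choose $s$ uniformly modulo $L+1$.  Read $A$ in phase $s$ and $B$ in
phase $s+1$, and give the even phase to player 1 and the odd phase to
player 2.  The target is $(-1)^s$ if $x^{(s)}=A_\emptyset$ and
$(-1)^{s+1}$ otherwise, so it is a conjunction or a disjunction.
Condition on $\cal E$, with test leaf $1^L$.  Then $x^{(s+j)}=A_{1^j}$
for all $j$, and the correct prediction is $(-1)^s$.

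We make two changes to this experiment.  First, give all the outer
player's examples the label $(-1)^{s+1}$.  Block $s$ of such an example
is a leaf entry of $B$, which is independent of $A_\emptyset$, so this
alters the sample with probability at most $m2^{-r}$.  Second, overwrite
$B_{1^L}$ with $x^{(s)}$.  This entry is not used in $A$, and it affects
the outer sample with probability at most $m\Delta^{-L}$.

The modified experiments for all $L+1$ values of $s$ can be run on one
probability space.  Choose the blocks of $x$ uniformly.  For each block
index $t$ and each nonempty word $w$ not beginning with 1, choose an
independent uniform $Y_{t,w}\in\{0,1\}^r$.  Define decorations $T^s$ by
\[
T^s_{1^j}=x^{(s+j)},\qquad T^s_{1^jw}=Y_{s+j,w}.
\]
Then $T^s_{1v}=T^{s+1}_v$ for $|v|<L$, and $T^{s+1}_{1^L}=x^{(s)}$.  The
other subtrees of the root of $T^s$ use the entries $Y_{s,w}$, none of
which occurs in $T^{s+1}$.  So $(T^s,T^{s+1},x)$ has exactly the law of
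$(A,B,x)$ in modified experiment $s$.

For each $s$, draw one sample from $T^s$ read in phase $s$, and label it
$(-1)^s$.  Let $\zeta_s$ be the vote at $x$ of the corresponding player
on this sample, using the same public coins for all $s$.  Experiment $s$
succeeds if $\zeta_s+\zeta_{s+1}\ge0$ when $s$ is even, and if
$\zeta_s+\zeta_{s+1}<0$ when $s$ is odd.  The even conditions together
imply $\sum_s\zeta_s\ge0$ and the odd ones imply $\sum_s\zeta_s<0$.  At
least one experiment therefore fails, and so
\[
2\Delta\epsilon\ \ge\ \frac1{L+1}-m\Delta^{-L}-m2^{-r}.
\]
Now take $\Delta=\lfloor\epsilon^{-1/2}/4\rfloor$, let $L+1$ be the
largest even integer not exceeding $\sqrt{n/\log\Delta}$, and take
$r=\lfloor n/(L+1)\rfloor$.  Our assumptions give $\Delta\ge2$,
$L\ge\frac14\sqrt{n/\log\Delta}$, $2^r\ge\Delta^L$ and
$4\Delta(L+1)\le1/\epsilon$.  Hence
$m\ge\Delta^L/(4(L+1))=2^{\Omega(\sqrt{n\log(1/\epsilon)})}$.
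\end{proof}

\section{Subspaces and Interactive Protocols}
\label{sec:sub}

The proof above needs a small $\epsilon$ and applies only to voting,
since players who compare their phases will find out who is inner.  We
remove both restrictions by using linear constraints, for which there
is no phase.  Let $\Hsub$ be the class of functions that take one label
on a linear subspace of $\F_2^n$ and the other label elsewhere.  It
contains the parity functions and has VC-dimension $O(n)$.

\subsection{A tradeoff between samples and communication}

\begin{theorem}
\label{thm:sub}
Let $\epsilon\le1/16$.  Every two-player prediction protocol of cost $b$
that learns $\Hsub$ to error $\epsilon$ satisfies
\[
\bigl(b+\log(m/\epsilon)\bigr)\cdot\log(m/\epsilon)
=\Omega\bigl(n\log(1/\epsilon)\bigr).
\]
Every two-player voting protocol, even with votes of unbounded
precision, satisfies this with $b=0$.
\end{theorem}

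In particular, for a small constant $c>0$ and all
$2^{-cn}\le\epsilon\le1/16$, the sample size that two players need to
learn $\Hsub$ by voting is $2^{\Theta(\sqrt{n\log(1/\epsilon)})}$.

The reason is that the inner player sees the outer player's constraints
only modulo the root constraint.  Over a large field this makes their
views almost uncorrelated, no matter how many constraints they share.

\begin{lemma}
\label{lem:corr}
Let $V$ be a finite vector space over $\F_q$ and let $I$ be a finite set.
Choose $Y\in V^I$, $a\in V$ and $u\in\F_q^I$ independently and uniformly,
and put $Y'_v=Y_v+u_va$.  For all real functions $\phi=\phi(a,Y')$ and
$\psi=\psi(Y)$,
\[
\bigl|\E[\phi\psi]-\E[\phi]\,\E[\psi]\bigr|\le
\sqrt{\E[\phi^2]\,\E[\psi^2]/q}\,.
\]
\end{lemma}
\begin{proof}
Let $Z_a$ be the subgroup $(\F_qa)^I$ of $V^I$.  The variable $Y'$ is
uniform and independent of $(a,u)$.  So given $(a,Y')$, the variable $Y$
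is uniform on $Y'+Z_a$.  Expand $\psi=\sum_\chi\hat\psi(\chi)\chi$ in the
characters of $V^I$.  Averaging over a coset of $Z_a$ keeps exactly the
characters that are trivial on $Z_a$, and Parseval's identity gives
\[
{\rm Var}\bigl(\E[\psi\mid a,Y']\bigr)=
\sum_{\chi\ne1}|\hat\psi(\chi)|^2\,
\Pr_a[\chi\mbox{ is trivial on }Z_a].
\]
For fixed $\chi\ne1$, the vectors $a$ in this event form an
$\F_q$-subspace of $V$.  It is a proper subspace because the groups $Z_a$
generate $V^I$.  The variance is thus at most $\E[\psi^2]/q$, and the
lemma follows by Cauchy--Schwarz.
\end{proof}

Let $\Delta\ge2$, $L,r\ge1$, $(L+2)r\le n$ and $q=2^r$.  Identify
$\F_q^{L+2}$ with an $\F_2$-subspace of $\F_2^n$.  We use the nested trees
of Section~\ref{sec:dl} with points and entries in $\F_q^{L+2}$, where
$x$ satisfies the entry $A_v$ if $\langle A_v,x\rangle=0$.  A fair coin
decides which player is inner.  In the {\em forced-label experiment},
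all of player 1's points are labeled $+1$ and all of player 2's points
are labeled $-1$.  Given $\cal E$, predicting the label then amounts to
naming the inner player.

\begin{lemma}
\label{lem:forced}
In the forced-label experiment, conditioned on $\cal E$, a prediction
protocol of cost $b$ errs with probability at least
\[
\frac{15}{32}-\sqrt{2^b/q}-m\Delta^{-L}-\frac{3\Delta L}{q}.
\]
The same holds for any voting protocol with $b=10$.
\end{lemma}
\begin{proof}
Condition on $\cal E$, with test leaf $1^L$, and write $a=A_\emptyset$.
We modify the experiment in four steps, recording the cost of each in
variation distance between the laws of the test point and samples.
\begin{enumerate}
\item Choose $x$ first, as a uniform nonzero vector, and then choose the
$L+1$ spine entries of $A$ independently and uniformly from
$V=x^\perp$.  Their copies in $B$ change with them.  Consider the event
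that $x\ne0$ and the spine entries are linearly independent.  Given this
event, the old and new laws are uniform on the same set.  It fails with
probability at most $1/q+\sum_{j=0}^Lq^{j-L-2}\le2/q$ under the old law,
and at most $\sum_{j=0}^Lq^{j-L-1}\le2/q$ under the new one.  The cost is
at most $2/q$.

\item Redraw $B_{1^L}$ uniformly from $V$, at cost at most
$m\Delta^{-L}$.  Now both spines lie in $V$.

\item Call a node an {\em exit} if it is off the spine and its parent is
on the spine.  Condition on no exit entry of $A$ or $B$ being orthogonal
to $x$, at cost at most $2\Delta L/q$.  Rescale each exit entry to have
inner product 1 with $x$.  From each entry below it, subtract the
multiple of the exit entry that makes the result orthogonal to $x$.
This preserves the span along every path, and hence $Q_A$ and $Q_B$.  It
also preserves the identities $A_{1v}=B_v$, because $1v$ is an exit
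exactly when $v$ is.  Apart from these identities, the entries are
independent given $x$.  Each is uniform on $V$, except that exit entries
are uniform on $e+V$, where $e$ is a fixed vector with
$\langle e,x\rangle=1$.

\item Replace $A_{1v}$ by $B_v+u_va$ for each $|v|<L$, with independent
uniform $u_v\in\F_q$.  This does not change $Q_A$, since $a$ lies on
every path of $A$.
\end{enumerate}
The total cost is at most $m\Delta^{-L}+3\Delta L/q$.

Fix $x$ and the public coins.  Since $a\in V$, the decorations $A$ and
$B$ now have the same marginal law $\rho$, namely the product law
described in Step 3.  Moreover, the inequality of Lemma~\ref{lem:corr}
holds for all functions $\phi(A)$ and $\psi(B)$.  To see this, average
$\psi$ over the leaves of $B$, and average $\phi$ over the subtrees of
the root of $A$ other than the first.  Those entries are independent of
everything else, and averaging does not increase second moments.  Then
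subtract $e$ from the exit entries and apply the lemma with
$I=\{v:|v|<L\}$.

Each player's labeled sample is generated from its own decoration by a
rule that does not depend on who is inner.  By the rectangle property,
if the players hold decorations $T_1$ and $T_2$, a transcript $\tau$ has
probability $\phi_\tau(T_1)\psi_\tau(T_2)$, where both factors lie in
$[0,1]$.  Put $p_\tau=\E_\rho[\phi_\tau]\,\E_\rho[\psi_\tau]$.  This is the
law of the transcript for independent decorations, so
$\sum_\tau p_\tau=1$.  There are at most $2^b$ transcripts, and therefore,
whichever player is inner,
\begin{equation}
\label{eq:disc}
\sum_\tau\bigl|\Pr[\tau]-p_\tau\bigr|\ \le\
\sum_\tau\sqrt{p_\tau/q}\ \le\ \sqrt{2^b/q}\,.
\end{equation}
Let $P_+$ and $P_-$ be the probabilities under $p$ of the transcripts
that force the predictions $+1$ and $-1$.  By \eqref{eq:disc}, the
protocol errs with probability at least $(P_++P_-)/2-\sqrt{2^b/q}$.  For
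a prediction protocol, $P_++P_-=1$.

For a voting protocol, cut the real line at the quantiles
$\frac1{16},\ldots,\frac{15}{16}$ of player 1's vote $z_1$ under $\rho$.
This gives at most 31 intervals, each of which is a single point or
contains $z_1$ with probability at most $1/16$.  Have the players
announce the intervals containing $z_1$ and $-z_2$, using 10 bits.  This
transcript determines whether $z_1\ge-z_2$, unless both name the same
interval and it is not a single point.  Under $p$ the two votes are
independent, so $P_++P_-\ge15/16$.  Averaging over $x$ and the public
coins completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
For a voting protocol take $b=10$, which affects only the constant.  Set
\[
\Delta=\lfloor1/(8\epsilon)\rfloor,\qquad
L=\lceil\log_\Delta(32m)\rceil,\qquad r=\lfloor n/(L+2)\rfloor .
\]
Since $n<(L+2)(r+1)$ and $L+2=O(\log(m/\epsilon)/\log(1/\epsilon))$, we
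have
\begin{equation}
\label{eq:r}
(r+1)\log(m/\epsilon)=\Omega(n\log(1/\epsilon)).
\end{equation}
It remains to show that $r=O(b+\log(m/\epsilon))$, and we may assume
$r\ge1$.

Let $f\in\Hsub$ take the inner player's forced label on
$\{x\in\F_q^{L+2}:\langle A_\emptyset,x\rangle=0\}$, and the opposite
label elsewhere.  It agrees with all the inner player's forced labels.
A point drawn from $Q_B$ is zero with probability at most $1/q$ and is
independent of $A_\emptyset$, so $f$ disagrees with its forced label with
probability at most $2/q$.  Thus, labeling all points by $f$ gives a
realizable instance and changes the samples with probability at most
$2m/q$.  By Lemma~\ref{lem:forced},
\[
\frac14\ \ge\ 2\Delta\epsilon\ \ge\
\frac{15}{32}-\sqrt{2^b/q}-\frac1{32}-\frac{3\Delta L+2m}{q}.
\]
Hence $2^r=q=O(2^b+\Delta L+m)=O(2^b+m/\epsilon)$, as required.
\end{proof}

\subsection{A threshold in the sample size}

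We now fix $k=2$ and $\epsilon=1/16$, and let $b(m)$ be the least cost of
a prediction protocol that learns $\Hsub$ from $m$ examples per player.

\begin{theorem}
\label{thm:threshold}
There are constants $c,C>0$ such that the following hold for large $n$.
\begin{enumerate}
\item If $m\ge Cn$ then $b(m)=O(n)$.  This many bits suffice even to
agree on a hypothesis before seeing $x$.
\item If $2\le m\le2^{c\sqrt n}$ then $b(m)=\Omega(n/\log m)$.
\item If $2^{C\sqrt n}\le m\le2^{n^{0.9}}$ then $b(m)=\Theta(\log\log n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For part 1, each player $i$ sends, for each label $y$, eight independent
uniformly random parities that vanish on its examples of label $y$.  Let
$Z_{i,y}$ be their common kernel, and let $h_y$ predict $y$ exactly on
$Z_{1,y}\cup Z_{2,y}$.  Suppose the target equals $y$ exactly on a
subspace $F$.  Among $m+1$ examples from $D_i$, at most $n$ have label
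$y$ and lie outside the span of the others with that label.  Also, a
point outside $F$ lies in $Z_{i,y}$ with probability $2^{-8}$.  So $h_y$
has expected error at most $n/(m+1)+2^{-7}$.  The players choose between
$h_{+1}$ and $h_{-1}$ by exchanging error counts on a constant number of
held-out examples.

Part 2 follows from Theorem~\ref{thm:sub} when $c$ is small enough.

For part 3, we use the fact that comparing two $\ell$-bit integers with
public coins and constant error takes $\Theta(\log\ell)$ bits
\citep{Nisan93,Viola15}.  For the upper bound, apply
Theorem~\ref{thm:vote} with error $1/32$.  Deciding whether $z_1\ge-z_2$
is a comparison of $O(\log n)$-bit integers, which we also perform with
error $1/32$.

For the lower bound, let $r=\lceil\log(32m)\rceil$ and
$J=\lfloor n/r\rfloor=\Omega(n^{0.1})$.  Suppose the players hold distinct
integers $\alpha,\beta\in\{1,\ldots,J\}$.  They publicly choose a uniform
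ordered basis $e_1,\ldots,e_n$ of $\F_2^n$, and set $x=e_1$ and
$F_j={\rm span}(e_1,\ldots,e_{jr})$.  Player 1 draws uniform nonzero
points of $F_\alpha$ and labels them $+1$, and player 2 draws uniform
nonzero points of $F_\beta$ and labels them $-1$.  They then run the
prediction protocol on $x$.  If $\alpha<\beta$, all labels agree with the
target that is positive exactly on $F_\alpha$, except with probability
$m2^{-r}\le1/32$.  Given $F_\alpha$ and $F_\beta$, the point $x$ is
distributed as a fresh point of player 1.  So the prediction is $+1$
except with probability $2\epsilon+1/32<1/3$.  Symmetrically, it is
likely to be $-1$ if $\beta<\alpha$.  The players can ensure that
$\alpha\neq\beta$ by using odd and even numbers respectively, so they can
compare $\Omega(\log n)$-bit integers.  Thus $b(m)=\Omega(\log\log n)$.
\end{proof}

Parts 1 and 2 leave a gap of a factor $\log m$, which we have not
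closed.  We also do not know whether every class has a prediction
protocol with ${\rm poly}(d,n)$ examples and ${\rm poly}(n)$ bits.

\section{Agnostic Learning}

In Lemma~\ref{lem:vote}, noise limits how thoroughly a set can be
cleaned.  This forces a smaller $r$, and hence more levels.  The
following theorem shows that the resulting loss is necessary.

\begin{theorem}
\label{thm:agnostic}
Let $K=\lceil13k/\epsilon\rceil$ and $0<\nu\le(2nK^3)^{-2}$.  Every class
of VC-dimension $d$ over $\{0,1\}^n$ can be learned to error $\epsilon$
by a voting protocol that tolerates noise $\nu$ and has
\[
\log(m/d)=O\left(\log K+\sqrt{n\log K}+\frac{n\log K}{\log(1/\nu)}\right).
\]
Conversely, let $k=2$, $\epsilon\le1/16$ and $0<\nu\le\epsilon/n$.  Every
prediction protocol of cost $b$ that learns $\Hsub$ to error $\epsilon$
and tolerates noise $\nu$ satisfies
\[
\bigl(b+\log(1/\nu)\bigr)\cdot\log(m/\epsilon)
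=\Omega\bigl(n\log(1/\epsilon)\bigr),
\]
and every such voting protocol satisfies this with $b=0$.
\end{theorem}
\begin{proof}
For the upper bound, apply Lemma~\ref{lem:vote} with
$r=\min\{\lceil\sqrt{n\log K}\,\rceil,\lfloor\frac12\log(1/\nu)\rfloor\}$.
The noise tolerated is $2^{-r}/(nK^3)\ge\sqrt\nu/(nK^3)\ge\nu$.

For the lower bound, choose $\Delta$, $L$ and $r$ as in the proof of
Theorem~\ref{thm:sub}, again with $b=10$ for voting.  By \eqref{eq:r}, it
is enough to show that $r=O(b+\log(1/\nu))$.  We may assume $r\ge1$, so
that $\Delta L\le n/\epsilon\le1/\nu$.  This time we keep the forced
labels as the true ones.  The function $f$ from that proof has expected
error at most $1/q$ on $D$.  By Markov's inequality, its error exceeds
$\nu$ with probability at most $1/(q\nu)$ over the decorations.  Given
$\cal E$, the protocol therefore errs with probability at most
$2\Delta\epsilon+1/(q\nu)$.  Comparing with Lemma~\ref{lem:forced} gives
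$2^r=q=O(2^b+1/\nu)$.
\end{proof}

For instance, at error $1/16$, noise of rate $n^{-3}$ raises the sample
size of two-player voting for $\Hsub$ from $2^{\Theta(\sqrt n)}$ to
$2^{\Theta(n/\log n)}$.  A voting protocol with error
$O(\opt(\Hsub))+1/n$, where $\opt$ denotes the least error in the class,
tolerates noise $n^{-3}$ at error $2/n$ for large $n$.  It therefore needs
$2^{\Omega(n)}$ examples, which is polynomially related to the size of
the whole instance space.

\appendix

\section{Table of results}
\label{app:table}

All entries are for two players and instances in $\{0,1\}^n$.

\begin{center}
\begin{tabular}{|l|l|l|c|}\hline
{\bf Class} & {\bf Examples per player} & {\bf Protocol} & {\bf Theorem}\\\hline
VC-dimension $d$ (Note 1) & $d\cdot2^{O(\sqrt{n\log(1/\epsilon)})}$ & voting & \ref{thm:vote}\\\hline
Decision lists, linear separators (Note 2) & $2^{\Theta(\sqrt{n\log(1/\epsilon)})}$ & voting & \ref{thm:dl}\\\hline
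$\Hsub$ (Note 1) & $2^{\Theta(\sqrt{n\log(1/\epsilon)})}$ & voting & \ref{thm:sub}\\\hline
$\Hsub$, $\epsilon=1/16$ & $Cn\le m\le2^{c\sqrt n}$ & $\Omega(n/\log m)$ to $O(n)$ bits & \ref{thm:threshold}\\
 & $2^{C\sqrt n}\le m\le2^{n^{0.9}}$ & $\Theta(\log\log n)$ bits & \ref{thm:threshold}\\
~~~ with noise $n^{-3}$ & $2^{\Theta(n/\log n)}$ & voting & \ref{thm:agnostic}\\\hline
\end{tabular}
\end{center}

\noindent
{\bf Note 1:} For $2^{-cn}\le\epsilon\le1/16$, where $c>0$ is a small constant.

\noindent
{\bf Note 2:} For $2^{-n/2}\le\epsilon\le1/n$.

\end{document}
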